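# A Short Proof of the Guided Bridge Formula for Semimartingales on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jensen and Sommer express the law of a semimartingale on a Riemannian manifold, conditioned on its endpoint, as the weighted law of a process guided by a radial drift. We give a short proof of their theorem. One application of Gronwall's inequality shows that the square root of the weight converges in $L^2$, and an integration over the target identifies the limit. The proof needs no Markov property, no transition density estimates and no structure theory of the cut locus. The weight as originally printed lacks two random terms; we restore them and show that the theorem needs them. We also obtain $L^1$ convergence of the weights for general coefficients.

## 1. Introduction

Diffusion bridges are often simulated by steering the unconditioned process to its target and correcting with an importance weight. In Euclidean space the method goes back to Clark [1] and to Delyon and Hu [4]. Thompson [14] studied the corresponding process for Riemannian Brownian motion. Jensen and Sommer [7, Theorems 4.3 and 4.4] extended the method to stochastic developments of Euclidean diffusions. This paper gives a simpler proof of their two theorems.

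### 1.1. Guided proposals

Let $\mathbb P$ and $\mathbb Q$ be the unconditioned and guided laws. The weight $\varphi_t$ is a Gaussian kernel $q_t$, concentrating at the target $v$ as $t\uparrow T$, divided by the Girsanov density. Hence

$$\mathbb E_{\mathbb Q}[f\varphi_t]=\mathbb E_{\mathbb P}[fq_t]\tag{1}$$

for functionals $f$ of the path up to time $t<T$. The difficulty is to let $t\uparrow T$.

On the right of (1), both [4] and [7] use the Markov property and continuous transition densities. On the left, [4, Lemma 8] combines Aronson's bounds, stopping times, a comparison with a differential equation, Novikov's criterion and Scheffé's lemma. In [7] the weights are shown to converge only for Brownian motion, by quoting a uniform integrability result of Thompson.

We replace the argument on the left by one $L^2$ estimate for $\sqrt{\varphi_t}$, which uses Itô's formula only near the target. The estimate is locally uniform in $v$. So on the right it suffices to integrate over $v$, and this uses only continuity of the paths.

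### 1.2. The statement proved

Three points in the statement of [7, Theorem 4.3] need care.

*The weight.* The printed formula [7, (14)] omits the stochastic integral in the Girsanov density, and it omits the determinant that normalises $q_t$. We include both. Section 7 shows that the printed formula is false, and that restoring only the first term is not enough.

*The coefficients.* In [7] they are called "suitably integrable", and Itô's formula is applied to the diffusion matrix. Assumptions (A1) and (A4) below make this precise. The proof in [7] also treats the process on the manifold as Markov, which it need not be. We do not assume this.

*Equivalence.* The argument in [7] addresses equivalence on $[0,t]$ for $t<T$, and uses a Lyapunov condition to show that the guided process reaches $v$. We prove equivalence on $[0,t]$ without that condition, and determine exactly when it holds on all of $[0,T)$.

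### 1.3. Outline

Sections 2 and 3 contain background and the change of measure. The theorems are stated in Section 4. Section 5 treats the radial process, Section 6 completes the proofs, and Section 7 gives the two counterexamples.

### 1.4. Notation and conventions

$\mathcal M$ is a complete connected Riemannian manifold of dimension $n$, with orthonormal frame bundle $\pi:\mathcal{OM}\to\mathcal M$. We write $\tau=\tau_t=T-t$ and $r=d(\cdot,v)$, and we sum over repeated indices. For a frame $u$ at $x\notin\operatorname{Cut}(v)$, put

$$\zeta(u)=\zeta^v(u)=\tfrac12u^{-1}\nabla r^2(x)=-u^{-1}\operatorname{Log}_xv\in\mathbb R^n .$$

Over the cut locus put $\zeta=re_1$, so that $|\zeta|=r$ everywhere. The Jacobian of $\operatorname{Exp}_x$ at $\operatorname{Log}_xy$ is denoted $\Theta_x(y)$.

The coefficients $a$ and $\sigma$ are defined on $[0,T]\times\mathbb R^n$, and $C=\sigma\sigma^\top$, $A=C^{-1}$. Functions written without arguments are evaluated along the path. We assume the following.

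- **(A1)** $a$ is Borel and locally bounded, $\sigma$ is $C^{1,2}$, and $\sigma$ and $\sigma^{-1}$ are bounded.
- **(A2)** Equation (2) below has a non-exploding solution on $[0,T]$. For each target, equation (4) has one on $[0,T)$.
- **(A3)** The process $X$ of (2) almost surely spends zero time in $\operatorname{Cut}(v)$.
- **(A4)** Let $K_t=1+|a|+|\partial_t\sigma|+|\partial_z\sigma|+|\partial_z^2\sigma|$, evaluated at $(t,Z_t)$. Then $\sup_{t<T}\mathbb E_{\mathbb P}[K_t^{8n+8};X_t\in B]<\infty$ for every ball $B\subset\mathcal M$.

(A2) and (A3) are standing assumptions in [7]. (A4) holds for bounded coefficients with bounded derivatives, as in [4, Theorem 5]. It holds more generally when $a$ has linear growth and the derivatives of $\sigma$ have polynomial growth. It is automatic when $\mathcal M=\mathbb R^n$.

## 2. Background

### 2.1. Manifold valued processes

Let $H_1,\dots,H_n$ be the fundamental horizontal vector fields [6, Chapter 2]. The unconditioned process, started at a fixed point, is

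$$dZ_t=a(t,Z_t)\,dt+\sigma(t,Z_t)\,dW_t,\qquad dU_t=H_i(U_t)\circ dZ^i_t,\qquad X_t=\pi(U_t).\tag{2}$$

The path of $X$ determines its horizontal lift $U$ and its anti-development $Z$. For smooth $\Phi$ on $\mathcal{OM}$, Itô's formula reads

$$d\Phi(U)=H_i\Phi\,dZ^i+\tfrac12C^{ij}H_iH_j\Phi\,dt.\tag{3}$$

If $\Phi=\phi\circ\pi$, then $H_i\Phi(u)=\langle\nabla\phi,ue_i\rangle$ and $H_iH_j\Phi(u)=\operatorname{Hess}\phi(ue_i,ue_j)$.

The function $r^2$ is smooth off the closed set $\operatorname{Cut}(v)$. It is also *locally semiconcave*: each point has a chart in which $r^2-c|x|^2$ is concave for some constant $c$ [11].

### 2.2. Conditioned processes

Let $\Omega=C([0,T),\mathbb R^n\times\mathcal{OM})$, with natural filtration $(\mathcal F_t)$, and let $\mathbb P$ be the law of $(Z,U)$. Call a functional *local* if it is bounded and $\mathcal F_s$-measurable for some $s<T$.

Suppose $X_T$ has a positive density. The *conditioned law* $\mathbb P^v$ is the regular version of $\mathbb P(\,\cdot\mid X_T=v)$ for which $v\mapsto\mathbb P^v(f)$ is continuous for all local $f$. There is at most one such version, and we shall prove that it exists. For a Markov process with continuous transition density it is the usual bridge, since $v\mapsto p(s,X_s;T,v)$ is then continuous in $L^1$.

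### 2.3. Related constructions

The limit $t\uparrow T$ is treated for other guiding drifts in [13], for general Markov processes in [2], and for heat kernel guiding on compact manifolds in [3]. These works all rely on transition densities.

Several ideas below are borrowed. Identity (1), the absorption of polynomial factors by the Gaussian kernel, and the time change in Proposition 5.2(i) come from Delyon and Hu [4, (19), Proposition 10 and Lemma 4]. Proving convergence of likelihood ratios through their square roots goes back to Kakutani [8]. It suits this problem because the weights themselves can have infinite variance [12]. Obtaining a density by freezing the coefficients over the last time interval is the method of Fournier and Printems [5].

## 3. A Girsanov change of measure

The guided process of [7] is $Y=\pi(V)$, where

$$d\hat Z_t=\Big(a(t,\hat Z_t)-\frac{\zeta(V_t)}{\tau}\Big)dt+\sigma(t,\hat Z_t)\,d\hat W_t,\qquad dV_t=H_i(V_t)\circ d\hat Z^i_t,\tag{4}$$

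with the same initial values as in (2). Let $\mathbb Q=\mathbb Q^v$ be the law of $(\hat Z,V)$.

From now on $(Z,U)$ is the coordinate process on $\Omega$, so $X=\pi(U)$ under $\mathbb Q$ is the guided process. Define

$$dW=\sigma^{-1}(dZ-a\,dt),\qquad d\hat W=dW+\tau^{-1}\sigma^{-1}\zeta\,dt,\qquad g=\tau^{-1}\zeta^\top A\zeta .$$

Then $W$ is a $\mathbb P$-Brownian motion and $\hat W$ is a $\mathbb Q$-Brownian motion. For $t<T$,

$$\frac{d\mathbb Q}{d\mathbb P}\Big|_{\mathcal F_t}=D_t:=\exp\Big(-\int_0^t\frac{\zeta^\top A\sigma\,dW}{\tau_s}-\frac12\int_0^t\frac{g}{\tau_s}\,ds\Big).\tag{5}$$

Indeed, let $T_k$ be the exit times of $(Z,U)$ from an exhausting sequence of relatively compact open sets. Up to $t\wedge T_k$ both drifts are bounded, and the equation without drift has locally Lipschitz coefficients. Girsanov's theorem therefore gives uniqueness in law and $\mathbb Q(G,\,T_k>t)=\mathbb E_{\mathbb P}[D_t;G,\,T_k>t]$ for $G\in\mathcal F_t$. Let $k\to\infty$ and use (A2).

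By (A3), the value given to $\zeta$ over the cut locus affects neither $D$ nor $\mathbb Q$.

## 4. Bridge simulation on manifolds

### 4.1. Guided bridges

Let $q_t=q_t^v$ be the density of the normal law $\mathcal N(0,\tau C)$ at $\zeta(U_t)$, and define the weight:

$$q_t=(2\pi\tau)^{-n/2}\sqrt{\det A}\;e^{-g/2},\qquad \varphi_t=q_t/D_t .\tag{6}$$

By (5), identity (1) holds for every bounded or nonnegative $\mathcal F_t$-measurable $f$.

**Lemma 4.1.** *While $X_t\notin\operatorname{Cut}(v)$,*

$$-2\,d\log\varphi=\frac1\tau\Big\{d(\zeta^\top A\zeta)-2\zeta^\top A\sigma\,dW-n\,dt\Big\}-d\log\det A,\tag{7}$$

*and the expression in braces equals*

$$2\zeta^\top A\,(d\zeta-\sigma\,dW)+\zeta^\top(dA)\,\zeta+2\zeta^i\,d[A_{ij},\zeta^j]+\big(A_{ij}\,d[\zeta^i,\zeta^j]-n\,dt\big).\tag{8}$$

*Proof.* Take logarithms in (6) and use $dg=\tau^{-1}g\,dt+\tau^{-1}d(\zeta^\top A\zeta)$. The term $\tau^{-1}g\,dt$ cancels against (5), which gives (7). The product rule gives (8). ∎

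The right side of [7, (14)] is the term $\tau^{-1}d(\zeta^\top A\zeta)$ of (7), expanded in polar variables, likewise off the cut locus. The term $n\,dt/\tau$ is deterministic and cancels in the ratios below. The other two terms are the corrections described in Section 1.2.

Let $\Omega_b$ be the event that $(Z_t,X_t)_{t<T}$ is bounded.

**Theorem 4.2.** *The variable $X_T$ has a continuous positive density $p$, and the conditioned law exists. For every $v$, the weights $\varphi_t$ converge in $L^1(\mathbb Q)$ to a limit $\varphi_T$ of mean $p(v)$, and the following hold.*

**(a)** *For every bounded measurable path functional $f$,*

$$\mathbb E[f(X)\mid X_T=v]=\lim_{t\uparrow T}\frac{\mathbb E[f(Y)\varphi_t]}{\mathbb E[\varphi_t]}=\frac{\mathbb E[f(Y)\varphi_T]}{\mathbb E[\varphi_T]},\tag{9}$$

*where the weights are evaluated along the guided process.*

**(b)** *The conditioned and guided laws are equivalent on $[0,t]$ for every $t<T$.*

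**(c)** *They are equivalent on $[0,T)$ if and only if the guided equation does not explode at time $T$, that is, $\mathbb Q(\Omega_b)=1$. In that case $Y_t\to v$ almost surely.*

Proposition 5.2(iii) verifies $\mathbb Q(\Omega_b)=1$ under the Lyapunov condition of [7] and the usual growth bound on $a$.

The proof, in Section 6, has three steps. We show that $\varphi_t$ converges, that the measures $\varphi_T\mathbb Q^v$ disintegrate $\mathbb P$ over the endpoint, and that $\{\varphi_T>0\}=\Omega_b$.

### 4.2. The case of Brownian motion

**Theorem 4.3.** *If $a=0$ and $\sigma=I$, then $\mathbb E[f(X)\mid X_T=v]=p(v)^{-1}\,\mathbb E[f(Y)\varphi_T]$, and on all of $[0,T)$*

$$d\log\varphi_t=\frac{r(Y_t)}{T-t}\Big(\partial_r\log\Theta_v^{-1/2}(Y_t)\,dt+dL_t\Big),$$

*where $L$ is the geometric local time at $\operatorname{Cut}(v)$.*

## 5. Radial part of the guided process

This section is used only for the positivity of $\varphi_T$ and for the local time in Theorem 4.3. Off the cut locus, let

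$$\ell=2\zeta\cdot a+\tfrac12C^{ij}\operatorname{Hess}r^2(Ue_i,Ue_j)$$

be the $\mathbb P$-drift of $r^2$, and put $\ell=0$ on the cut locus. By semiconcavity, $\ell$ is bounded above while $(Z,X)$ stays in a bounded set.

The next formula is due to Kendall [9] and to Le and Barden [10]. The usual smoothing argument for concave functions proves the form we need.

**Lemma 5.1.** *There is a continuous nondecreasing process $L$, increasing only when $X\in\operatorname{Cut}(v)$, such that*

$$d(r^2)=2\zeta\cdot\sigma\,dW+\ell\,dt-2r\,dL.\tag{10}$$

*Proof.* By stopping, we may work in a relatively compact part of a chart where $r^2$ is semiconcave. The mollifications of $r^2$ converge uniformly there. Their gradients are bounded and converge off the cut locus, and their Hessians are uniformly bounded above. Apply (3) to them and pass to the limit, using (A3) and dominated convergence for stochastic integrals.

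It follows that $\Gamma=r^2-2\int\zeta\cdot dZ$ is continuous, has finite variation, and satisfies $d\Gamma\le c\,dt$ locally. On the open set of times when $X\notin\operatorname{Cut}(v)$, formula (3) identifies $d\Gamma$ with the Hessian part of $\ell\,dt$. The remaining times form a Lebesgue null set, so $d\Gamma\le0$ there. Since $r$ is bounded away from zero on the cut locus, this part of $d\Gamma$ can be written as $-2r\,dL$. ∎

For Brownian motion, (10) is the decomposition that defines the geometric local time.

**Proposition 5.2.**

**(i)** *$\mathbb Q$-almost surely on $\Omega_b$, we have $\sup_{t<T}\tau^{-9/20}r(X_t)<\infty$.*

**(ii)** *If $s<T$, $G\in\mathcal F_s$ and $\mathbb Q(G)>0$, then $\mathbb Q(G\cap\Omega_b)>0$.*

**(iii)** *If $\ell\le\nu+\lambda r^2$ and $z\cdot a(t,z)\le\lambda(1+|z|^2)$ for constants $\nu,\lambda\ge0$, then $\mathbb Q(\Omega_b)=1$.*

*Proof.* Put $w=\sqrt{r^2+\tau}$ and $F=w+\sqrt{1+|Z|^2}$. Substitute $\sigma\,dW=\sigma\,d\hat W-\zeta\,dt/\tau$ in (10). Itô's formula and concavity of the square root give

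$$dw\le\Big(\frac{\ell+1}{2w}-\frac w\tau\Big)dt+dN.\tag{11}$$

The guiding term contributes at most $r/\tau\le w/\tau$ to the drift of $\sqrt{1+|Z|^2}$. Hence

$$dF\le\Big(\frac{\ell+1}{2w}+\frac{Z\cdot a}{\sqrt{1+|Z|^2}}+c\Big)dt+dN'.\tag{12}$$

Here $N$ and $N'$ are $\mathbb Q$-martingales with $d[N],d[N']\le c\,dt$. Note that $w\ge\sqrt\tau$.

(i) By (11), $d(w/\tau)\le\frac12(\ell^++1)\tau^{-3/2}dt+dN/\tau$. On $\Omega_b$ the first term integrates to $O(\tau^{-1/2})$. The martingale $\int dN/\tau$ has bracket at most $c/\tau$. Being a time-changed Brownian motion, it is almost surely $O(\tau^{-11/20})$. Thus $r\le w=O(\tau^{9/20})$.

(ii) By (5) we have $\mathbb P(G)>0$, and $F$ is bounded $\mathbb P$-almost surely. Choose $k$ with $\mathbb P(G,\,\sup F\le k)>0$. By (5) again, $G_t=G\cap\{F_t\le k\}$ has positive $\mathbb Q$-measure for every $t\in[s,T)$.

While $F\le3k$, the drift in (12) is at most $c_k\tau^{-1/2}$. Choose $t$ so that $2c_k\sqrt{T-t}\le k$, and stop $F$ when it first reaches $3k$ after time $t$. Given $G_t$, the stopped process has mean at most $2k$, so it reaches $3k$ with probability at most $2/3$. Therefore $\mathbb Q(G\cap\Omega_b)\ge\mathbb Q(G_t)/3>0$.

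(iii) The drift in (12) is at most $c(\tau^{-1/2}+F)$, and $N'$ has bounded paths. Apply Gronwall's inequality to each path. ∎

## 6. Proof of Theorems 4.2 and 4.3

Fix $v_0\in\mathcal M$. Choose $\delta>0$ so that $\operatorname{Log}_xv$ is smooth in $(x,v)$ near $\bar B\times\bar B$, where $B=B(v_0,3\delta)$. Take $\chi\in C_c^\infty(B)$ with $0\le\chi\le1$ and $\chi=1$ on $B(v_0,2\delta)$.

The target $v$ ranges over $B'=B(v_0,\delta)$. In this section the constants $c$, and those in $O(\cdot)$, are deterministic and independent of $t$ and $v$. We write $1_B$ for $1_B(X_t)$ and put $\Lambda=K+g\ge1$.

We have $r^2/\tau\le cg$, and $r\ge\delta$ wherever $\chi\ne1$. Therefore

$$(1-\chi(X_t))\,q_t\le c\,\tau^{-n/2}e^{-\delta^2/(c\tau)}\le c\tau.\tag{13}$$

This bound lets us ignore everything outside $B$, including the cut locus.

### 6.1. Convergence of the weights

**Lemma 6.1.** *While $X_t\in B$, we have $d\log\varphi=\alpha\,dt+\beta\cdot d\hat W$, where*

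$$|\alpha|\le c\Lambda^4\tau^{-1/2},\qquad|\beta|\le c\Lambda^2.\tag{14}$$

*Proof.* The Hessian of $r^2/2$ is the identity at $v$, so $H_j\zeta^i=\delta_{ij}+O(r)$. By (3),

$$d\zeta-\sigma\,dW=O(K)\,dt+O(r)\,dW.$$

Both $dA$ and $d\log\det A$ have the form $O(K^2)\,dt+O(K)\,dW$. Since $A_{ij}C^{ij}=n$ and $r$ is bounded, each of the four terms in (8) is $O(K^2r)\,dt+O(Kr^2)\,dW$. So (7) gives

$$d\log\varphi=O\big(K^2(1+r/\tau)\big)\,dt+O\big(K(1+r^2/\tau)\big)\,dW.$$

Now insert $dW=d\hat W+O(r/\tau)\,dt$, and use $r^2/\tau\le cg$ and $r/\tau\le c\sqrt{g/\tau}$. ∎

**Proposition 6.2.** *There is $\varphi_T\in L^1(\mathbb Q)$ such that $\mathbb E_{\mathbb Q}|\varphi_T-\varphi_t|\le c\,\tau^{1/8}$.*

*Proof.* Put $m(t)=\mathbb E_{\mathbb Q}\varphi_t=\mathbb E_{\mathbb P}q_t$. This is at most $c\tau^{-n/2}$, so it is locally bounded on $[0,T)$. Considering separately the cases $\Lambda^8\le\tau^{-1/2}$ and $\Lambda^8>\tau^{-1/2}$, we get

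$$q\Lambda^8\le\tau^{-1/2}q+\tau^{n/2}q\,\Lambda^{8n+8}\le\tau^{-1/2}q+cK^{8n+8}.$$

The last step holds because $\tau^{n/2}q\le ce^{-g/2}$ absorbs every power of $g$. By (1) and (A4),

$$\mathbb E_{\mathbb Q}[1_B\,\varphi_t\Lambda_t^8]\le c\,\tau^{-1/2}(1+m(t)).\tag{15}$$

Let $S_t=\chi(X_t)\sqrt{\varphi_t}$. This is an Itô process, since $\chi\sqrt q$ is a $C^{1,2}$ function of $(t,Z,U)$. We have $d\chi(X)=O(K+r/\tau)\,dt+O(1)\,d\hat W$. Lemma 6.1 and the product rule therefore give

$$dS=1_B\sqrt\varphi\,(\alpha'\,dt+\beta'\cdot d\hat W),$$

where $\alpha'$ and $\beta'$ again satisfy (14). Apply the Cauchy–Schwarz inequality with the integrable weight $\tau^{-3/4}$ to the drift, and the Itô isometry to the martingale part. For $t_1<t_2<T$, this and (15) yield

$$\mathbb E_{\mathbb Q}(S_{t_2}-S_{t_1})^2\le c\int_{t_1}^{t_2}\mathbb E_{\mathbb Q}\big[1_B\varphi\,(\tau^{3/4}|\alpha'|^2+|\beta'|^2)\big]dt\le c\int_{t_1}^{t_2}\tau^{-3/4}(1+m(t))\,dt.\tag{16}$$

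By (1) and (13), we also have $\mathbb E_{\mathbb Q}(\sqrt{\varphi_t}-S_t)^2\le c\tau$.

Since $S_0\le c$, taking $t_1=0$ gives $m(t)\le c+c\int_0^t\tau_s^{-3/4}m(s)\,ds$. Gronwall's inequality gives $m\le c$. Returning to (16), we obtain

$$\|\sqrt{\varphi_{t_2}}-\sqrt{\varphi_{t_1}}\|_{L^2(\mathbb Q)}\le c\,(T-t_1)^{1/8}.$$

By Cauchy–Schwarz and $m\le c$, the same bound holds for $\|\varphi_{t_2}-\varphi_{t_1}\|_{L^1(\mathbb Q)}$. ∎

### 6.2. Identification of the limit

Define the finite measure $\mu^v=\varphi_T\,\mathbb Q^v$ on $\Omega$.

**Lemma 6.3.** *For local $f$, the map $v\mapsto\mu^v(f)$ is continuous, and*

$$\mathbb E_{\mathbb P}[f\,h(X_T)]=\int_{\mathcal M}h(v)\,\mu^v(f)\,d\mathrm{Vol}(v)\qquad\text{for all }h\in C_c(\mathcal M).\tag{17}$$

*Proof.* By a partition of unity it suffices to treat $v\in B'$ and $h\in C_c(B')$. The functions $v\mapsto\mathbb E_{\mathbb P}[f\chi(X_t)q^v_t]$ are continuous by bounded convergence. By (1), (13) and Proposition 6.2, they converge uniformly to $\mu^v(f)$ as $t\uparrow T$. This proves continuity.

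The change of variables $y=\zeta^v(U_t)$, that is, $v=\operatorname{Exp}_{X_t}(-U_ty)$, gives

$$\chi(X_t)\int h(v)\,q^v_t\,d\mathrm{Vol}(v)=\int_{\mathbb R^n}\Psi(U_t,y)\,\mathcal N(0,\tau C)(dy).$$

Here $\Psi(u,y)=\chi(x)h(v)\Theta_x(v)$ if $x=\pi u\in B$ and $y=\zeta^v(u)$ with $v\in B$, and $\Psi=0$ otherwise. The function $\Psi$ is continuous with compact support, and $\Psi(u,0)=h(\pi u)$. Since $C$ is bounded, the right side converges boundedly to $h(X_T)$, $\mathbb P$-almost surely. Multiply by $f$, take expectations and let $t\uparrow T$. ∎

**Lemma 6.4.** *Up to a $\mathbb Q$-null set, $\{\varphi_T>0\}=\Omega_b$. On this event $Z_t$ converges as $t\uparrow T$.*

*Proof.* On $\Omega_b$ the process $K$ is bounded. By Proposition 5.2(i), $X_t$ eventually stays in $B$ and $\tau^{1/10}\Lambda$ is bounded. By (14), $|\alpha|+|\beta|^2$ is then integrable near $T$. So $\log\varphi_t$ has a finite limit, and $\varphi_T>0$.

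Conversely, the integrals in (16) are finite over $[0,T)$, so $S_t\to\sqrt{\varphi_T}$ almost surely. By (15), $\int_0^T1_B\sqrt\varphi\,\Lambda^4\tau^{-1/2}dt$ has finite mean. On $\{\varphi_T>0\}$ it follows that $X_t$ eventually stays in $B$ and that $\Lambda^4\tau^{-1/2}$ is integrable near $T$. The $\mathbb Q$-drift of $Z$ is at most $K+r/\tau\le c\Lambda\tau^{-1/2}$ in norm, so $Z_t$ converges. ∎

*Proof of Theorem 4.2.* The $L^1$ convergence is Proposition 6.2. Lemma 6.3 with $f=1$ shows that $p(v)=\mathbb E_{\mathbb Q^v}\varphi_T$ is a continuous density of $X_T$.

By Lemma 6.4 and Proposition 5.2(ii), $\mu^v(G)>0$ whenever $G\in\mathcal F_t$, $t<T$ and $\mathbb Q^v(G)>0$. Thus $\mu^v$ and $\mathbb Q^v$ are equivalent on $\mathcal F_t$, and in particular $p(v)>0$.

The monotone class theorem extends (17) to all bounded measurable $f$. Together with the continuity in Lemma 6.3, this shows that the conditioned law exists and equals

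$$\mathbb P^v=\frac{\varphi_T}{p(v)}\,\mathbb Q^v .$$

This proves (a) and (b). Part (c) follows from Lemma 6.4 and Proposition 5.2(i). ∎

*Proof of Theorem 4.3.* The first claim is (9). Now $\zeta^\top A\zeta=r^2$ is a continuous semimartingale by Lemma 5.1, so the derivation of (7) is valid at all times. Inserting (10) gives

$$-2\,d\log\varphi=\tau^{-1}\big((\ell-n)\,dt-2r\,dL\big).$$

Off the cut locus, the polar form of the Laplacian gives $\ell=\frac12\Delta r^2=n+r\,\partial_r\log\Theta_v$. The formula follows by (A3). ∎

## 7. Examples

The following examples justify the two corrections to the weight.

**Example 7.1 (the Girsanov term).** Take Brownian motion in $\mathbb R^n$ with $X_0=v=0$ and $T=1$. The weight printed in [7, (14)] is $\exp(-\frac12g_t+\frac12\int_0^tg_s\,ds/\tau_s)$. It factors over independent coordinates, so let $n=1$.

Put $\theta=-\log(1-t)$ and $\eta_\theta=Y_t/\sqrt{1-t}$. Then $\eta$ is an Ornstein–Uhlenbeck process with drift $-\eta/2$, and the weight is

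$$\exp\Big(-\tfrac12\eta_\theta^2+\tfrac12\int_0^\theta\eta_s^2\,ds\Big).$$

For $\theta\ge4$, the path $h(s)=\sin(\pi s/\theta)$ has squared Cameron–Martin norm

$$\|h\|^2=\int_0^\theta(h'+h/2)^2\,ds=\Big(\frac{\pi^2}{\theta^2}+\frac14\Big)\int_0^\theta h^2\,ds<\int_0^\theta h^2\,ds.$$

Write $\eta=\gamma h/\|h\|+\tilde\eta$, with $\gamma$ standard normal and independent of $\tilde\eta$. The exponent is quadratic in $\gamma$ with leading coefficient greater than $1/2$. So the printed weight has infinite mean for $t\ge1-e^{-4}$, and the ratio in (9) is undefined. The weight (6) is constant in this case, as intended in [7, Example 4.5].

**Example 7.2 (the determinant).** Without the determinant, the weight is $|\det\sigma(t,Z_t)|\,\varphi_t$. By Theorem 4.2 and Lemma 6.4, the limit in (9) becomes

$$\frac{\mathbb E\big[f(X)\,|\det\sigma(T,Z_T)|\;\big|\;X_T=v\big]}{\mathbb E\big[\,|\det\sigma(T,Z_T)|\;\big|\;X_T=v\big]}.$$

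This is correct for all $f$ exactly when $|\det\sigma(T,Z_T)|$ is constant under $\mathbb P^v$. That holds in Euclidean space, and whenever $\det\sigma$ does not depend on $z$.

It fails on $\mathcal M=\mathbb R/\mathbb Z$ with $a=0$, $\sigma(z)=2+\tanh z$, $X=Z\bmod1$ and $v=0$. Let $k\in\mathbb Z$, and let $b$ be continuous and supported in $(k-\frac12,k+\frac12)$, with $b(k)=1$. Then $\mathbb E_{\mathbb P}[b(Z_t)q_t]$ is the same for the circle with target $0$ as for the line with target $k$. Letting $t\uparrow T$ shows that $p(0)\,\mathbb P^0(Z_T=k)$ equals the density of $Z_T$ at $k$, which is positive by Theorem 4.2. So $Z_T$ takes every integer value with positive conditional probability, and $\sigma(Z_T)$ is not constant.

## References

1. J. M. C. Clark, The simulation of pinned diffusions, *Proc. 29th IEEE Conference on Decision and Control* (1990).
2. M. Corstanje, F. van der Meulen and M. Schauer, Conditioning continuous-time Markov processes by guiding, *Stochastics* 95 (2023).
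3. M. Corstanje, F. van der Meulen, M. Schauer and S. Sommer, Simulating conditioned diffusions on manifolds, arXiv:2403.05409.
4. B. Delyon and Y. Hu, Simulation of conditioned diffusion and application to parameter estimation, *Stochastic Process. Appl.* 116 (2006). Numbering follows arXiv:math/0602455.
5. N. Fournier and J. Printems, Absolute continuity for some one-dimensional processes, *Bernoulli* 16 (2010).
6. E. P. Hsu, *Stochastic Analysis on Manifolds*, American Mathematical Society, 2002.
7. M. H. Jensen and S. Sommer, Simulation of conditioned semimartingales on Riemannian manifolds, arXiv:2105.13190. Numbering follows the version of February 2023.
8. S. Kakutani, On equivalence of infinite product measures, *Ann. of Math.* 49 (1948).
9. W. S. Kendall, The radial part of Brownian motion on a manifold: a semimartingale property, *Ann. Probab.* 15 (1987).
10. H. Le and D. Barden, Itô correction terms for the radial parts of semimartingales on manifolds, *Probab. Theory Related Fields* 101 (1995).
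11. C. Mantegazza and A. C. Mennucci, Hamilton–Jacobi equations and distance functions on Riemannian manifolds, *Appl. Math. Optim.* 47 (2003).
12. H. Ruzayqat and E. Awadelkarim, Stochastic differential equations with coupled boundary conditions: solution paths, conditioned laws and their simulation, arXiv:2612.48303.
13. M. Schauer, F. van der Meulen and H. van Zanten, Guided proposals for simulating multi-dimensional diffusion bridges, *Bernoulli* 23 (2017).
14. J. Thompson, Brownian bridges to submanifolds, *Potential Anal.* 49 (2018).
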